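# The Price of Rolling Submissions: How Rank Governs Online Reviewer Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A conference assigns all of its papers together, while a journal commits reviewers to each paper on arrival. We ask how much match quality the journal must lose when no two of its $R$ reviewers need be alike and their scores are correlated.

We assume Poisson arrivals, independent and identically distributed papers, bounded independent review times with a common law, and a fixed load below one. When scores are inner products of vectors in the $k$-dimensional unit ball, the worst-case loss per review against the conference linear program is $\Theta(R^{-2/(k+2)})$ for every $k\ge3$, with constants independent of $k$. It is $\Theta(R^{-1/2})$ for $k=1$, and the same up to a factor $\log R$ for $k=2$. The worst-case loss therefore vanishes exactly when $k=o(\log R)$. The lower bounds hold even for policies that know all future arrivals. The upper bounds are attained by an idle-time index that knows the score distribution.

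The proofs use an explicit stationary law for the clocks that drive the index. This law also gives a closed-form index that needs no knowledge of the score distribution and, when tuned to $k$, loses $O(R^{-2/(k+4)})$.

## 1 Introduction

An editor who wants the right expert for tomorrow's paper must leave that expert idle today. Too many idle experts waste expertise, and too few leave each paper with whoever happens to be free. A conference avoids this choice because it has no need to keep anyone available.

Gurushankar (2026a) modeled the journal's problem as a restless bandit and derived its Whittle index. That work singles out correlation between reviewers as the decisive feature and studies its two extremes. For independent scores it states asymptotic optimality, assuming many copies of every reviewer and a global attractor. For rank-one scores it gives arbitrarily large pools on which the index loses a constant per review. Intermediate ranks are explored by simulation. This leaves open what the best policy can achieve at any given rank.

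We determine the worst-case answer at every rank, apart from a logarithm at rank two. A heuristic suggests the exponent. Idling a fraction $f$ of the experts costs $f$. If they are well spread in $k$ dimensions, each paper finds one within distance $(fR)^{-1/k}$ of its ideal reviewer, and the cost of this displacement is quadratic. The sum $f+(fR)^{-2/k}$ has minimum of order $R^{-2/(k+2)}$.

The difficulty is keeping the free reviewers well spread. The reviewers who return today are those the policy chose earlier, so supply is a delayed copy of its own decisions. We handle this feedback with a family of clock systems whose steady state can be written down exactly.

Under the assumptions of Section 3, we make three contributions.

- We bound the worst-case loss at every rank (Theorems 3 and 4). The bounds match up to constants for all $k\ne2$. They need no copies of reviewers, no regularity of the score distribution and no attractor assumption.
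- We solve the clock system in which each paper selects the reviewer with the largest positive value of idle time minus a handicap (Theorem 1). The nonnegative handicaps may be arbitrarily correlated.
- We analyze a closed-form index, the score minus a price that falls with idle time (Theorem 5). It needs samples of review times, but no linear program and no estimate of the score distribution. Tuned to $N$ paper types or $N$ reviewer types, it loses $O(\sqrt{N/R})$ under any correlation.

## 2 Related Work

**Reviewer assignment and reusable resources.** Guarantees for unit-capacity reusable resources are typically constant competitive ratios (Dickerson et al. 2021). Vanishing loss is usually obtained from many identical units (Levi and Radovanović 2010). The LAG index of Gurushankar (2026b) allows correlated scores and is analyzed in a mean-field limit, with a fixed score matrix and a growing number of copies of each server. In our setting the score matrix may change arbitrarily with $R$.

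**Spatial and feature-based matching.** Chen et al. (2026) study regret in dynamic matching with feature vectors, where each provider is used once. Closest to our upper bound is Kanoria (2021). His fully dynamic model keeps $m$ free units in a $d$-dimensional cube and achieves matching distance $\Theta(m^{-1/d})$ for $d\ge2$. We borrow from his Hierarchical Greedy the idea of nested cells with a separate buffer at each scale. The trade-off between idle capacity and distance appears there and in Besbes, Castro, and Lobel (2022). Kanoria's supply is replenished at independent uniform locations. Ours is an arbitrary fixed population whose members return after their reviews. Our reduction from inner products to squared distances uses the parametrization of Minty (1962).

**Idle-time rules and product forms.** Adan and Weiss (2012) found the stationary law of a loss system that assigns the longest-idle compatible server, and showed it is insensitive to the service distribution. Gardner and Righter (2020) survey related results. Compatibility corresponds to handicaps in $\{0,\infty\}$, and Theorem 1 extends this line of work to arbitrary handicaps. Ding, McCormick, and Nagarajan (2021) study indices that add a matching score to a waiting score, through a fluid model. Our proof of Theorem 5 splits reward into surplus and revenue, as is standard for posted prices (Feldman, Gravin, and Lucier 2015).

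## 3 Model

We use the model of Gurushankar (2026a), in the continuous-time form used in that paper's load experiments. Papers arrive as a Poisson process of rate $\lambda$. Each carries an independent score vector $S\in[0,1]^R$ with law $F$. It must be given at once to $K$ free reviewers, and reviewer $r$ earns $S_r$. Papers wait, in first-in-first-out order, only while fewer than $K$ reviewers are free. None may be rejected.

Each review lasts an independent time distributed as $D\in(0,D_{\max}]$. We choose the time unit so that $\mathbb E D=1$, and assume that the load $\rho=K\lambda/R$ lies in $(0,1)$. All reviewers start free. The value of a policy is its reward per review,
$$\mathrm{Val}=\liminf_{t\to\infty}\frac{\mathbb E[\text{reward up to time }t]}{\rho Rt}.$$
Let $\mathrm{OPT}$ be the supremum over online policies. A *clairvoyant* policy knows all arrival times and scores in advance, but does not know a review's duration before assigning it.

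**Convention.** The positive constants $c,C,T_0,R_0$ depend only on $\rho$, $K$ and $D_{\max}$, and $c,C$ may change between occurrences. All performance bounds assume $R\ge R_0$.

**Definition 1 (Conference value).** A *plan* is a random reviewer $I$, jointly distributed with $S$, such that $\Pr[I=r]\le1/(\rho R)$ for every $r$. Set $\mathrm{CONF}=\max\mathbb E S_I$, taken over all plans.

This is the batch linear program with each reviewer limited to full-time work. It ignores timing and the requirement that a paper's reviewers be distinct. Imposing distinctness would not affect our lower bounds.

**Lemma 1 (Prices).** *There are an optimal plan $I$ and prices $p_r\ge0$ such that, with $u(S)=\max_r(S_r-p_r)^+$, we have $S_I=u(S)+p_I$ almost surely. Every policy, even a clairvoyant one, has $\mathrm{Val}\le\mathrm{CONF}$.*

**Definition 2 (Rank-$k$ instance).** The scores are $S_r=\langle a,b_r\rangle$, where the fixed reviewer vectors $b_r$ and the random paper vector $a$ lie in the unit ball of $\mathbb R^k$.

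Cosine similarities have this form. Projecting $a$ onto the span of the $b_r$, we may assume that $S$ determines $a$.

## 4 The Clock Index

We first solve an idealized system in which a paper selects at most one reviewer. We then turn it into a policy that obeys the rules of Section 3.

**Definition 3 (Clock system).** Fix $T>0$ and a law $G$ on $(0,\infty)$ with finite mean. Each reviewer has a clock $y_r<T$ that increases at unit speed. The reviewer is *away* while $y_r<0$ and *on offer* otherwise.

Papers arrive at Poisson rate $\lambda$ with independent, identically distributed handicap vectors $H$, whose entries lie in $[0,\infty]$. A paper *selects* the reviewer with the largest index $y_r-H_r$, provided that this index is positive. Ties are broken by label.

A reviewer *exits* on being selected, or on *expiring* when $y_r$ reaches $T$. It then draws an independent away time $A_r\sim G$ and resets $y_r=-A_r$.

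**Theorem 1 (Stationary law).** *Let $\Phi(y)=\lambda\,\mathbb E\max_r(y_r-H_r)^+$. The clock system has a stationary distribution proportional to*
$$e^{-\Phi(y)}\prod_r \mathbf 1\{-A_r\le y_r<T\}\,dy_r\,G(dA_r).$$

From now on an away time is $A=T+D+\xi$, where $\xi$ is an independent exponential variable of mean $T$. The first term lets an expired reviewer take a paper that selected nobody. The last makes the initial state irrelevant.

**Definition 4 (Clock policy).** Set reviewer $R$ aside. Every other reviewer joins one of $K$ panels, uniformly and independently. Each panel runs a clock system on the common paper stream and supplies one review per paper.

1. On arrival, the review is *booked* on the selected reviewer. If there is none, it is booked on a panel member who expired within the last $T$ time units and has not been booked since. If there is no such member, it is *unbooked*.
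2. When the paper starts, its reviews are assigned in turn. Each goes to its booked reviewer if it has one who is free. Otherwise it goes to the free reviewer with the largest label.
3. The term $D$ in an away period is the duration of the review booked on that period, provided there is one and it started on arrival. Otherwise it is an independent sample of $D$.

The handicaps may depend on a random set-up performed once at the start. Let $v$ be the stationary score per paper of one panel's selections, counting zero when nobody is selected, averaged over the panels and the set-up.

**Theorem 2 (Implementation).** *If $R^{-1/2}\le T\le T_0$, the clock policy has $\mathrm{Val}\ge v-Ce^{-c\sqrt R}$.*

Proofs of all results appear in the supplementary material.

## 5 Theoretical Guarantees on Performance

### Scores of rank $k$

The *hierarchical index* places papers and reviewers in nested cells, and makes the handicap decrease with the depth of their smallest common cell. Thus a paper selects a distant reviewer only if that reviewer has been on offer substantially longer than those nearby.

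**Locations.** Take an optimal plan $I$ among those that avoid reviewer $R$. Each arriving paper draws $I$ given its scores and receives the location $z=(a+b_I)/2$.

At set-up, each reviewer $r$ independently becomes *active* with probability $\rho R\Pr[I=r]$. An active reviewer draws $a^r$ from the law of $a$ given $I=r$, and receives the location $z_r=(a^r+b_r)/2$.

**Cells.** Let $L$ be the largest nonnegative integer with $(3\cdot2^L)^{k+2}\le\lambda$, or zero if there is none. For $0\le\ell\le L$ take a $2^{-\ell}$-net of the unit ball with at most $N_\ell=(3\cdot2^\ell)^k$ points, using $\{0\}$ at level zero.

Round each location to the level-$L$ net, round the result to the level-$(L-1)$ net, and continue. Locations with the same level-$\ell$ image form a level-$\ell$ cell. The cells are nested and have diameter at most $4\cdot2^{-\ell}$.

**Handicaps.** Put
$$\Delta_\ell=2^{-\ell}\sqrt{N_\ell/\lambda},\qquad h_\ell=\sum_{j=\ell+1}^{L}\Delta_j,\qquad T=h_{-1}.$$
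An active reviewer has handicap $h_\ell$, where $\ell$ is the deepest level at which it shares a cell with the paper. An inactive reviewer has handicap $\infty$.

**Theorem 3 (Upper bound).** *On every rank-$k$ instance, the clock policy with the hierarchical index satisfies*
$$\mathrm{CONF}-\mathrm{Val}\le C\cdot\begin{cases}R^{-1/2},&k=1,\\ R^{-1/2}\log R,&k=2,\\ R^{-2/(k+2)},&k\ge3.\end{cases}$$

By Lemma 1, the same bounds hold against the Bellman-optimal and clairvoyant policies.

**Theorem 4 (Lower bound).** *For every $k$ and every review-time law allowed in Section 3, there is a rank-$k$ instance on which every policy, even a clairvoyant one, satisfies*
$$\mathrm{CONF}-\mathrm{Val}\ge c\,R^{-\min\{1/2,\;2/(k+2)\}}.$$

The worst-case loss thus comes from having to start reviews immediately, and foresight does not improve its exponent. Since the constants do not depend on $k$, the two theorems also locate a threshold.

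**Corollary 1.** *Fix $\rho$, $K$ and the law of $D$, and let $R\to\infty$. The supremum of $\mathrm{CONF}-\mathrm{OPT}$ over rank-$k(R)$ instances tends to zero if and only if $k(R)=o(\log R)$.*

Suppose only that the score vectors span a $k$-dimensional subspace. By John's ellipsoid theorem, $S/\sqrt k$ satisfies Definition 2. Theorem 3 then holds with an extra factor $\sqrt k$.

### Unknown score distribution

The handicap $H_r=T(1-S_r)$ gives the *price index*
$$W(S_r,y_r)=S_r-\Bigl(1-\frac{y_r}{T}\Bigr).$$
Like the Whittle index, it is a score minus an opportunity cost. Here the cost starts at one and falls until some paper accepts it.

We measure the complexity of a plan by
$$M(I)=\sum_r\operatorname*{ess\,sup}_S\Pr[I=r\mid S].$$
A plan that routes each of $N$ topics uniformly to its own group of reviewers has $M(I)=N$.

**Theorem 5 (Price index).** *For every score distribution and every $T\ge R^{-1/2}$, the clock policy with the price index satisfies, simultaneously for all plans $I$,*
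$$\mathrm{Val}\ge\mathbb E S_I-C\Bigl(T+\frac{M(I)}{RT}\Bigr).$$

**Corollary 2.** *(i) Suppose $S$ takes at most $N$ values, or every reviewer is a copy of one of $N$ reviewers. With $T=\sqrt{N/R}$, the price index has $\mathrm{CONF}-\mathrm{Val}\le C\sqrt{N/R}$.*

*(ii) On a rank-$k$ instance, with $T=R^{-2/(k+4)}$, it has $\mathrm{CONF}-\mathrm{Val}\le CR^{-2/(k+4)}$.*

## 6 Conclusion

Rank one defeats the Whittle index, but for a suitable policy low rank is the favorable case. In our model, a journal can approach the conference value on all instances of a given rank exactly when that rank is $o(\log R)$.

The guarantees are additive, long-run and restricted to stationary arrivals. The rank bounds give no information about a full-rank score matrix, although Theorem 5 still applies to one. We report no experiments. We have not removed the logarithm at $k=2$, and we do not know whether a closed-form index that ignores $F$ can attain the rate of Theorem 3.

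## Use of AI systems

This paper, including its proofs, was written by Claude, an AI system.

---

# Supplementary Material

Long-run fractions below are upper limits of expectations. We use PASTA (Wolff 1982) in the following form: for a condition determined by the past, the expected number of arrivals that find it true is $\lambda$ times the expected time for which it is true.

## S1 Proofs for the model

*Proof of Lemma 1.* Write $x_r(S)=\Pr[I=r\mid S]$ and relax $\sum_rx_r=1$ to $\sum_rx_r\le1$. This does not change the optimum, because scores are nonnegative and the total capacity $1/\rho$ leaves room for any unassigned mass.

The feasible set is weakly compact in $L^2(F)$, so an optimum exists, and we complete it to a plan. The point $x=0$ satisfies the $R$ capacity constraints strictly. Lagrangian duality therefore gives $p\ge0$ with
$$\mathrm{CONF}=\mathbb Eu(S)+\frac1{\rho R}\sum_rp_r.$$
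Complementary slackness gives $S_I-p_I=u(S)$.

Under any policy a review by $r$ earns at most $u(S)+p_r$. The reviews that $r$ starts by time $t$ have total duration at most $t+D_{\max}$, and each has conditional mean one. Their expected number is thus at most $t+D_{\max}$. The expected reward by time $t$ is at most $\rho Rt\,\mathbb Eu+(t+D_{\max})\sum_rp_r$, which proves the bound. ∎

The same duality applies to plans that avoid reviewer $R$, since $R-1\ge\rho R$ for large $R$. Their optimum $\mathrm{CONF}'$ is at least $\mathrm{CONF}-1/(\rho R)$.

We next show that the queue is negligible. Attach $K$ independent durations to each paper. The start and end times of its reviews then depend on neither the scores nor the policy.

Let $U=(2R+1)D_{\max}$. Call time $t$ *exposed* if the queue is nonempty just before $t$, or if a paper that waited started in $[t-U,t)$.

**Lemma 2 (Waiting is rare).** *The long-run fractions of exposed time and of papers that wait are at most $Ce^{-cR}$.*

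*Proof.* Fix $\delta>0$ with $\rho(1+\delta)<1$. Paper $j$ arrives at $t_j$, starts at $s_j$ and waits $w_j=s_j-t_j$. Call it *crowded* if more than $R-K$ reviews of earlier papers satisfy
$$\text{arrival time}+\text{duration}+\delta>t_j.$$
At a fixed time this count is compound Poisson, with jumps at most $K$ and mean at most $\rho(1+\delta)R$. By a Chernoff bound and PASTA, the fraction of crowded papers is at most $Ce^{-cR}$.

Suppose $w_j>0$. Just before $s_j$, more than $R-K$ reviews of earlier papers are in progress. The paper $i$ of any such review satisfies
$$s_j-D_{\max}\le s_i<s_j,\qquad w_i\ge w_j-D_{\max}.$$
If $j$ is not crowded, one of these reviews has a duration $d$ with $t_i+d+\delta\le t_j$. Since $s_i+d\ge s_j$, this choice gives $w_i\ge w_j+\delta$.

Follow these predecessors until reaching a paper that did not wait. If the chain contains $m$ crowded and $m'$ uncrowded waiting papers, then $0\ge w_j+m'\delta-mD_{\max}$. Hence $m\ge1$ and $m+m'\le Cm$. It follows that $[s_j-D_{\max},s_j+U]$ lies in an interval of length at most $CRm$ that contains the starts of these $m$ crowded papers.

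The head of a nonempty queue starts within $D_{\max}$. So the exposed times up to $t$ are covered by these intervals, taken over waiting papers with $s_j\le t+D_{\max}$. Every finite family of intervals has a subfamily with the same union that covers no point more than twice. The exposed time is therefore at most $CR$ times the number of crowded papers arriving by $t+D_{\max}$. This proves the first claim.

An uncrowded paper arriving at an unexposed time does not wait, because all reviews in progress started on arrival. PASTA gives the second claim. ∎

## S2 Proofs for the clock index

Let $\nu_r(y)$ be the rate at which $r$ is selected in state $y$. For fixed $H$, the derivative of $\max_j(y_j-H_j)^+$ in $y_r$ is the indicator that $r$ is selected, except at one value of $y_r$ at most. Its derivative in the direction $(1,\dots,1)$ is likewise the indicator that someone is selected. By Fubini's theorem, $\Phi$ is absolutely continuous along these lines, with respective derivatives $\nu_r$ and $\sum_r\nu_r$.

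Since $H_r\ge0$, the function $\Phi$ is constant in $y_r$ on $y_r\le0$. Call this value $\Phi_{-r}$.

*Proof of Theorem 1.* With the other coordinates fixed,
$$\int_0^Te^{-\Phi}\nu_r\,dy_r+e^{-\Phi}\big|_{y_r=T}=e^{-\Phi_{-r}}.\tag{1}$$
Let $\mu$ be the finite measure in the theorem, and define
$$J=\sum_re^{-\Phi_{-r}}\,\delta_{-A_r}(dy_r)\,G(dA_r)\prod_{j\ne r}\mathbf 1\{-A_j\le y_j<T\}\,dy_j\,G(dA_j).$$
Start the state process $\omega_t$ from $J$, and let $\sigma$ be its first jump time.

For fixed $A$, the diagonal lines leaving the lower faces of $\prod_r[-A_r,T)$ sweep that box once, with unit Jacobian. The probability of traveling from $y'$ to $y$ without a selection is $e^{\Phi(y')-\Phi(y)}$. Hence the occupation measure before $\sigma$ is $\mu$.

Restricted to the event that the first jump is an exit of $r$, the other coordinates have density equal to the left side of (1). The integral accounts for selection and the boundary term for expiry. Reviewer $r$ then redraws $A_r$. By (1), the state just after $\sigma$ is again distributed as $J$.

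For bounded measurable $f$ and $t>0$, the strong Markov property now gives
$$\mathbb E_\mu f(\omega_t)=\mathbb E_J\int_t^{\sigma+t}f(\omega_s)\,ds
=\mathbb E_J\Bigl[\int_0^\sigma+\int_\sigma^{\sigma+t}-\int_0^t\Bigr]f(\omega_s)\,ds=\int f\,d\mu,$$
because the last two integrals have equal expectation. ∎

Now take $A=T+D+\xi$ and write $\psi_r=\Phi-\Phi_{-r}$. Given the states of the other reviewers, $(y_r,A_r)$ has law
$$Z_r^{-1}e^{-\psi_r(y_r)}\,dy_r\,G(dA_r),\qquad\psi_r'=\nu_r,\qquad1\le Z_r\le1+3T.\tag{2}$$
Indeed, $Z_r=1+2T+\int_0^Te^{-\psi_r}$. In particular, each reviewer is selected at stationary rate at most one.

We will use only functions of the positive parts of the clocks and of which reviewers exited within the last $T$ time units. These regenerate whenever all reviewers are in the exponential parts of their away periods. From any configuration of phases, that is the case $2T+D_{\max}$ later with probability bounded below: it suffices that each reviewer's current or next exponential part lasts that long. Long-run averages of these functions therefore equal their stationary expectations from any start.

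*Proof of Theorem 2.* Draw the term $D$ of every away period in advance. When a review is booked on the period, this value has influenced nothing, so it can serve as that review's fresh duration. Each panel is thus exactly a clock system. The policy is online, because the review ends before the away period does.

Call a review *regular* if it is booked and starts on arrival. A regular review lies inside its away period. Hence regular reviews booked on the same reviewer never overlap.

*Recovery.* Suppose all reviews in progress during $[t_0,t]$ are regular. We prove the following by induction on $i\le R-1$: from time $t_0+2iD_{\max}$ until $t$, a review is held by a reviewer $r\le i$ if and only if it is booked on $r$. The case $i=0$ is empty.

Assume the statement for $i-1$, and consider a later review that is diverted from its booked reviewer. It is booked on one of $i,\dots,R-1$. The reviews already held by reviewers $i,\dots,R$ are booked on distinct other members of that set, so there are at most $R-i-1$ of them. One of $i+1,\dots,R$ is therefore free, and the review is not diverted to $i$.

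After a further $D_{\max}$, reviewer $i$ holds no diverted review, so every new review booked on $i$ finds $i$ free. After another $D_{\max}$, all earlier reviews booked on $i$ have ended. This completes the induction.

*Unbooked reviews.* Choose $\gamma,T_0>0$ with $(1+2\gamma)(1+3T_0)\rho<1$. Except with probability $Ce^{-cR}$, every panel has at least $(1+2\gamma)(1+3T_0)\lambda$ members. Fix such a set-up.

By (2), each member exited within the last $T$ time units with conditional probability at least $T/(1+3T)$, whatever the states of the others. The number of recent exits thus dominates a binomial variable of mean at least $(1+2\gamma)\lambda T$.

If a review is unbooked, each recent exit has already been booked by a different paper that arrived in the last $T$ time units. So either the number of recent exits is at most $(1+\gamma)\lambda T$, or the number of recent arrivals is at least that large. Chernoff bounds and PASTA show that the fraction of unbooked reviews is at most $2e^{-c\lambda T}\le2e^{-c\sqrt R}$.

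*Combining the bounds.* By the recovery step, a paper receives all its booked reviewers unless it waits, arrives at an exposed time, or arrives within $U$ after an unbooked review, counting its own. By Lemma 2 and PASTA, such papers form a fraction at most $CR^2e^{-c\sqrt R}$. Scores lie in $[0,1]$, so the theorem follows after adjusting $c$ and $C$. ∎

## S3 Proof of the upper bound

Fix one panel and its set-up. For a cell $Q$, let $n_Q$ be the number of its active reviewers and $\lambda_Q$ the arrival rate of its papers. Let $o(Q)$ be the stationary rate of papers in $Q$ that do not select a reviewer in $Q$.

**Lemma 3 (Overflow).** *Every level-$\ell$ cell satisfies*
$$o(Q)\le\frac1{\Delta_\ell}+3T\lambda_Q+(\lambda_Q-n_Q)^+.$$

*Proof.* Assume $n_Q\ge1$, since otherwise the claim is trivial. A reviewer outside $Q$ has the same handicap $H_r\ge h_{\ell-1}$ for every paper in $Q$. Using these handicaps, and ignoring inactive reviewers, define
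$$Y=\max_{r\in Q}y_r,\qquad B=\max_{r\notin Q}(y_r-H_r)^+,\qquad X=Y-B,$$
with $B=0$ if there is no reviewer outside $Q$. We need three facts.

(a) *If $X>h_\ell$, every paper in $Q$ selects in $Q$.* The reviewer attaining $Y$ has index at least $Y-h_\ell>B$.

(b) *If $X<h_{\ell-1}$, no paper outside $Q$ selects in $Q$.* Let $j<\ell$ be the deepest level that such a paper shares with $Q$. Its best index in $Q$ is $Y-h_j$, which is negative if $B=0$. If $B>0$, write $B=y_r-h_i$, where $i<\ell$ is the deepest level that $r$ shares with $Q$. The paper shares level $\min(i,j)$ with $r$, so its index for $r$ is at least
$$B+h_i-\max(h_i,h_j)>Y-h_j+\min(h_i,h_j)-h_{\ell-1}\ge Y-h_j.$$

(c) *If $Y=T$, then $X\ge h_{\ell-1}$.* This holds because $B\le T-h_{\ell-1}$.

Let $\varphi=\varphi(X)$ equal one for $X\le h_\ell$, equal zero for $X\ge h_{\ell-1}$, and be linear in between. By (a), overflow occurs only where $\varphi=1$. By (b), its instantaneous rate is $\lambda_Q-\sum_{r\in Q}\nu_r$ wherever $\varphi>0$. Therefore
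$$o(Q)=\lambda_Q\,\mathbb E\varphi-\sum_{r\in Q}\mathbb E[\varphi\nu_r].\tag{3}$$

Fix $r\in Q$ and integrate by parts in (2). The boundary term at $T$ vanishes by (c), leaving
$$\mathbb E[\varphi\nu_r\mid\text{others}]=\frac{\varphi|_{y_r=0}}{Z_r}+\mathbb E[\partial_r\varphi\mid\text{others}].$$
The function $\varphi$ is nonincreasing in $y_r$ and constant on $y_r\le0$, so $\varphi|_{y_r=0}\ge\varphi$. Only the coordinate attaining $Y$ contributes a derivative, so $\sum_{r\in Q}\partial_r\varphi\ge-1/\Delta_\ell$ almost everywhere. Substituting into (3),
$$o(Q)\le\Bigl(\lambda_Q-\frac{n_Q}{1+3T}\Bigr)\mathbb E\varphi+\frac1{\Delta_\ell}.$$
The bracket is at most $(\lambda_Q-n_Q)^++3T\lambda_Q$, and $0\le\varphi\le1$. ∎

*Proof of Theorem 3.* Use the prices of Lemma 1 for the pool without reviewer $R$.

*Supply.* Reviewer $r$ is active in the given panel and located in $Q$ with probability $\lambda\Pr[I=r,\,z\in Q]$, independently across reviewers. Thus $n_Q$ has mean $\lambda_Q$ and variance at most $\lambda_Q$. Let $O_\ell$ be the sum of $o(Q)$ over level $\ell$, averaged over the set-up. Lemma 3 and the Cauchy–Schwarz inequality give
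$$O_\ell\le\frac{N_\ell}{\Delta_\ell}+3T\lambda+\sqrt{\lambda N_\ell}.\tag{4}$$

*Slack.* Define the slack of selecting $r$ as $u(S)+p_r-S_r$. By Lemma 1,
$$u(S)=\langle a,b_I\rangle-p_I,\qquad\langle a^r,b_r\rangle-p_r\ge\langle a^r,b_I\rangle-p_I.$$
Combining these with $\langle x,x'\rangle\le|x+x'|^2/4$ gives
$$u(S)+p_r-S_r\le\langle a-a^r,\,b_I-b_r\rangle\le|z-z_r|^2.\tag{5}$$
A selection within a level-$\ell$ cell therefore has slack at most $16\cdot4^{-\ell}$. Classifying selections by the first level at which they leave the paper's cell, the expected slack rate is at most
$$16\cdot4^{-L}\lambda+64\sum_{\ell=1}^L4^{-\ell}O_\ell.$$

*Reward.* Papers select nobody at expected rate $O_0$. Since $u\le1$, the terms $u(S)$ accrue at expected rate at least $\lambda\mathbb Eu-O_0$.

An active reviewer has $p_r\le1$, because $S_I-p_I\ge0$. Its selection rate $\bar\nu_r$ is at most one. Hence
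$$\sum_{r\text{ active}}p_r\bar\nu_r\ge\sum_{r\text{ active}}p_r-\sum_{r\text{ active}}(1-\bar\nu_r).$$
The two sums on the right have expectations $\lambda\mathbb Ep_I$ and $\lambda-(\lambda-O_0)=O_0$.

Now use $\mathbb Eu+\mathbb Ep_I=\mathrm{CONF}'$, subtract the slack, and apply (4):
$$\mathrm{CONF}'-v\le16\cdot4^{-L}+\frac{64}\lambda\sum_{\ell=0}^L4^{-\ell}O_\ell\le16\cdot4^{-L}+384\,T.\tag{6}$$
The last step uses $4^{-\ell}N_\ell/(\lambda\Delta_\ell)=\Delta_\ell$ and $4^{-\ell}\sqrt{N_\ell/\lambda}\le\Delta_\ell$.

*Parameters.* If $\lambda<3^{k+2}$, the claimed bound exceeds one for large $C$. Otherwise the choice of $L$ gives
$$4^{-L}\le36\lambda^{-2/(k+2)},\qquad\Delta_L\le4^{-L}.$$
Consecutive terms $\Delta_\ell$ have ratio $2^{k/2-1}$. Thus $T\le4\Delta_L$ for $k\ge3$, $T=3(L+1)/\sqrt\lambda$ for $k=2$, and $T\le4\sqrt{3/\lambda}$ for $k=1$. Since $\lambda=\rho R/K$, both terms of (6) obey the claimed bound, with a constant independent of $k$.

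Finally, $T\ge\Delta_0\ge R^{-1/2}$. If $T\le T_0$, Theorem 2 completes the proof. If $T>T_0$, the claimed bound again exceeds one for large $C$. ∎

## S4 Proof of the lower bound

*Proof of Theorem 4.* In both constructions, $n=\lceil\rho R\rceil$ reviewers are *experts* and the others have vector zero.

*The bound $R^{-1/2}$.* Let every expert score one on every paper. This instance has rank one and $\mathrm{CONF}=1$. Let $X_s$ count the reviews in progress at time $s$. Durations have conditional mean one, so the expected reward by time $t$ is at most
$$\int_0^t\mathbb E\min(n,X_s)\,ds+nD_{\max}.$$

At almost every unexposed time, $X_s$ equals the count $X'_s$ obtained by starting every review on arrival. For $s\ge D_{\max}$, this count is compound Poisson with jumps in $\{1,\dots,K\}$, mean $\rho R$, and variance between $\rho R$ and $K\rho R$. The Berry–Esseen theorem gives $\Pr[X'_s\ge\rho R+\sqrt{\rho R}]\ge c$. Hence $\mathbb E\min(n,X'_s)\le\rho R-c\sqrt R$. By Lemma 2, $\mathrm{Val}\le1-cR^{-1/2}$.

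*The bound $R^{-2/(k+2)}$.* Put $N=\lfloor\lambda^{k/(k+2)}\rfloor$ and $\eta=N^{-1/k}/4$. Take a ball of radius $1/4$ whose center has norm $3/4$. By a volume argument it contains $N$ points at mutual distance at least $\eta$, which we call *topics*. Their norms lie in $[1/2,1]$ and their inner products in $[0,1]$.

Divide the experts as evenly as possible among the topics, so that each topic has at least $K$. An expert's vector is its topic. A paper's vector is that of a uniformly random expert, so each topic has probability at most $2/N$. Assigning each paper within its topic shows that $\mathrm{CONF}\ge\mathbb E|a|^2$.

Fix a policy and a large horizon $t$. Call a review *mismatched* if its paper and reviewer have different vectors, which are then at least $\eta$ apart. Let $\beta$ be the expected number of mismatched reviews, and $f$ the expected total idle time of experts, each divided by $\rho Rt$.

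Sum the identity
$$\langle a,b\rangle=\tfrac12|a|^2+\tfrac12|b|^2-\tfrac12|a-b|^2$$
over the reviews started by $t$. An expert's expected number of reviews is at most $t+D_{\max}$ minus its expected idle time. Also $\sum_r|b_r|^2=n\,\mathbb E|a|^2$. So, as $t\to\infty$, the expected reward divided by $\rho Rt$ is at most
$$\mathbb E|a|^2+\frac1{2\rho R}-\frac f8-\frac{\beta\eta^2}2+o(1).\tag{7}$$

Put $g=N/(8\rho R)$. Call a paper *lucky* if it waits, or if a review of a paper on its topic ended in the $g$ time units before it arrived. Timing is independent of topics, and at most $\rho Rt$ reviews end by time $t$ in expectation. By PASTA, the second condition holds for an expected fraction at most $(2/N)\rho Rg=1/4$ of papers. By Lemma 2, unlucky papers account for at least $\frac23\rho Rt$ reviews in expectation.

Consider a review of an unlucky paper that is not its reviewer's first. Either it is mismatched, or that reviewer's previous review was mismatched, or both reviews are on the reviewer's own topic. In the last case the reviewer is an expert who has just been idle for at least $g$. Thus $2\beta+f/g\ge1/2$ for large $t$, and so $\beta\ge1/8$ or $f\ge g/4$. By (7),
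$$\mathrm{CONF}-\mathrm{Val}\ge\frac1{256}\min\Bigl\{N^{-2/k},\frac N{\rho R}\Bigr\}-\frac1{2\rho R}\ge\frac{R^{-2/(k+2)}}{512K}-\frac1{2\rho R}.$$
Since $R^{-2/(k+2)}\ge R^{-2/3}$, the last term is negligible uniformly in $k$. ∎

## S5 Proofs for the price index

*Proof of Theorem 5.* We may assume $T\le T_0$, since otherwise the bound is trivial. Write $x_r(S)=\Pr[I=r\mid S]$ and $M=M(I)$. For a panel $P$, define
$$\Sigma=K\sum_{r\in P}x_r,\qquad x'_r=\frac{Kx_r}{\max(1,\Sigma)},\qquad V_P=\mathbb E_S\sum_{r\in P}x'_rS_r.$$
Then $\sum_{r\in P}x'_r\le1$ and $\lambda\mathbb Ex'_r\le1$.

Given $S$, the variable $\Sigma$ has mean at most one over the choice of panel, and variance at most $K\sum_rx_r^2$. The expectation of this variance is at most $M/\lambda$. The normalization removes mass $(\Sigma-1)^+$, and omitting reviewer $R$ costs at most $1/(\rho R)$. Therefore
$$\mathbb EV_P\ge\mathbb ES_I-\frac1{\rho R}-\sqrt{M/\lambda}.\tag{8}$$

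Fix $P$. Let $u_y(S)=\max_{r\in P}(S_r-1+y_r/T)^+$ be the paper's surplus, and let $u_{-r}\le u_y$ be the same maximum without $r$. The panel's stationary score rate, which is at most $\lambda$, equals
$$\lambda\mathbb Eu_y+\mathrm{Rev},\qquad\text{where }\mathrm{Rev}=\sum_{r\in P}\mathbb E[(1-y_r/T)\nu_r].$$

Fix $r$ and condition on the other reviewers. Then
$$\psi_r(y_r)=\lambda T\,\mathbb E_S(S_r-1+y_r/T-u_{-r})^+.$$
Let $\tau\in[0,T]$ be independent of $S$, with $\Pr[\tau>s]=e^{-\psi_r(s)}$ for $s<T$. Put $q=1-\tau/T$. By (2), and because $q=0$ when $\tau=T$,
$$\mathbb Eq=Z_r\,\mathbb E[(1-y_r/T)\nu_r\mid\text{others}],\qquad\mathbb E\psi_r(\tau)=\int_0^T\psi_r'e^{-\psi_r}\le1.$$
Multiply the inequality $S_r\le u_{-r}+q+(S_r-q-u_{-r})^+$ by $\lambda x'_r$, and average over $S$ and $\tau$:
$$\lambda\mathbb E_S[x'_rS_r]\le\lambda\mathbb E_S[x'_ru_{-r}]+\mathbb Eq+\frac{K\|x_r\|_\infty}T.$$
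Now average over the other reviewers and sum over $r$:
$$\lambda V_P\le\lambda\mathbb Eu_y+(1+3T)\,\mathrm{Rev}+\frac KT\sum_{r\in P}\|x_r\|_\infty.$$
Averaging over $P$ gives $v\ge\mathbb EV_P-3T-M/(\lambda T)$. The theorem follows from (8), Theorem 2 and the inequality $\sqrt{M/\lambda}\le T+M/(\lambda T)$. ∎

*Proof of Corollary 2.* For (i), if $S$ takes at most $N$ values then every plan has $M\le\sum_s\sum_rx_r(s)\le N$. In the case of copies, average an optimal plan within each class of identical reviewers. A class of size $n$ then has $x_r\le1/n$ and contributes at most one to $M$.

For (ii), put $\eta=3R^{-1/(k+4)}$. The claim is trivial if $\eta>1$. Otherwise partition the unit ball into at most $(3/\eta)^k=R^{k/(k+4)}$ cells of diameter at most $2\eta$.

Draw $(a,I)$ from an optimal plan. Let $(a',I')$ be a conditionally independent copy given the cell of $z=(a+b_I)/2$. Since $I'$ has the same law as $I$, it is a plan for $S$. The calculation in (5) gives $\mathbb ES_{I'}\ge\mathrm{CONF}-4\eta^2$.

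Summing over cells of positive probability, $\Pr[I'=r\mid S]\le\sum_Q\Pr[I=r\mid z\in Q]$. Hence $M(I')\le R^{k/(k+4)}$, and Theorem 5 completes the proof. ∎
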